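# A tower-type lower bound for the aggregation smoothing method for mathematical programs with complementarity constraints

Claude

*Autonomous unpublished manuscript*

**Abstract** Yin and Zhang proved that a limit of second-order KKT points generated by the aggregation (log-sum-exp) smoothing of a mathematical program with complementarity constraints (MPCC) is B-stationary if the linear independence constraint qualification (LICQ) and upper level strict complementarity (ULSC) hold there. We study how small the smoothing parameter $t$ may have to be before this conclusion takes effect. For all $m\ge2$ and $K\ge20$ we construct a convex quadratic program with $m$ complementarity constraints on which every sequence of KKT points with $t\to0$ converges to the unique solution, where LICQ and ULSC hold. Nevertheless, the smoothing path that starts at large $t$ consists of strict local minimizers and stays at distance more than $1/2$ from the solution for $K/\exp_{m-1}(K/4)\le t\le 1/2$. Here $\exp_{m-1}$ is a tower of $m-1$ exponentials. The height $m-1$ is best possible among families of quadratic programs over $0\le x\perp y\ge0$ that depend rationally on $K$, are strictly convex on each complementary subspace, and have only B-stationary limits of second-order KKT points.

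**Keywords** MPCC · Aggregation function · ULSC condition · B-stationary point · Lower bound

## 1 Introduction

We consider the MPCC

$$
\begin{array}{ll}\text{minimize}& f(z)\\ \text{subject to}& x\ge0,\quad y\ge0,\quad x^Ty=0,\end{array}\tag{1}
$$

where $z=(x,y)\in\mathbb R^m\times\mathbb R^m$ and $f$ is quadratic. LICQ holds at every feasible point of (1). Replacing each equation $\min\{x_i,y_i\}=0$ by its aggregation function gives, for $t>0$, the smooth problem $(\mathbf P_t)$:

$$
\begin{array}{ll}\text{minimize}& f(z)\\ \text{subject to}& -t\ln\big(e^{-x_i/t}+e^{-y_i/t}\big)=0,\quad i=1,\dots,m.\end{array}\tag{2}
$$

A KKT point of $(\mathbf P_t)$ that satisfies the second-order necessary condition will be called a *second-order point*. Yin and Zhang (2006, Theorem 3.1) proved the following for general MPCC. If second-order points and their multipliers converge as $t\to0$, and LICQ and ULSC hold at the limit, then the limit is B-stationary.

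Results of this type go back to Fukushima and Pang (1999) for the Fischer–Burmeister smoothing and to Scholtes (2001) for his regularization. The aggregation function was also studied in this context by Birbil et al. (2004) and Li et al. (2012). For algebraic smoothings and regularizations, Ralph and Wright (2004), Bouza and Still (2007) and Lämmel and Shikhman (2025) described the path near a sufficiently regular stationary point. In the negative direction, there are examples in which various methods converge to points that are not B-stationary although LICQ holds; see Nurkanović (2026) and Birgin and Martínez (2026) for recent ones. These results concern the limit or a neighborhood of it. They do not tell how long a method that has the right limit can stay near a wrong point.

In this paper we answer that question for (2). For $\varepsilon>0$, define the *escape threshold*

$$
t^*(\varepsilon)=\inf\{t>0\mid (\mathbf P_t)\text{ has a second-order point at distance}\ge\varepsilon\text{ from all B-stationary points of (1)}\}.\tag{3}
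$$

Any quantitative form of the theorem of Yin and Zhang must bound $t^*(\varepsilon)$ from below. Since the aggregation function differs from the minimum by at most $t\ln2$, one might expect a bound that is polynomial in the data.

We construct convex quadratic objectives, depending on $m\ge2$ and $K\ge 20$, for which the hypotheses of that theorem hold along *every* sequence of second-order points with $t\to0$, and yet

$$
0<t^*(1/2)\le K/\exp_{m-1}(K/4).
$$

The delay does not come from a badly chosen starting point. For large $t$, problem $(\mathbf P_t)$ has just one KKT point, and its continuation is the branch that is trapped. With $K=20$ and three complementarity constraints, the trap survives below $t=10^{-63}$. With four, more than $10^{64}$ halvings of $t$ are needed to leave it. In particular, no tower of fixed height in the input length bounds $1/t^*(1/2)$ on the instances where it is finite.

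We then show that the height $m-1$ is exact. Suppose that the coefficients of $f$ are rational functions of $K$, that $f$ is strictly convex on every complementary subspace, and that all limits of second-order points are B-stationary. Then $t^*(\varepsilon)\ge1/\exp_{m-1}(K^C)$ for some $C$ and all large $K$. To our knowledge, neither bound was known.

The construction uses the fact that exponential terms with vanishing multipliers produce iterated logarithms. Soudry et al. (2018) observed this for logistic regression on degenerate data, where the iterated logarithms are lower-order corrections. Here the last of them decides whether a local minimizer exists. The upper bound draws on ideas of Rosenlicht (1983) and Wilkie (1996). Hardy fields were applied earlier to parametric families of central paths by Allamigeon et al. (2014).

Section 2 collects the optimality conditions and two lemmas. Section 3 contains the example, and Section 4 proves that its height cannot be increased. Section 5 gives a stronger hypothesis under which the threshold is polynomial.

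Some notation: $\|\cdot\|$ is the maximum norm, and all distances refer to it. We put $\exp_0(s)=s$ and $\exp_{j+1}(s)=\exp(\exp_j(s))$, and $\ln_j$ is the inverse of $\exp_j$. We write $a\sim b$ if $a/b\to1$.

## 2 Preliminaries

A feasible point $z$ of (1) is *weakly stationary* if $z_j\,\partial_jf(z)=0$ for $j=1,\dots,2m$. An index $i$ is *biactive* if $x_i=y_i=0$, and its multipliers are $\partial_{x_i}f(z)$ and $\partial_{y_i}f(z)$. Since LICQ holds, $z$ is *B-stationary* if and only if it is weakly stationary and all biactive multipliers are nonnegative (Scheel and Scholtes 2000). *ULSC* means that all biactive multipliers are nonzero.

A *complementary subspace* is obtained by setting one of $x_i,y_i$ to zero for each $i$. We call $f$ *piecewise strictly convex* if $\nabla^2f$ is positive definite on all $2^m$ of these subspaces. In that case (1) has a global minimizer.

Let $p(u)=1/(1+e^u)$. This function is decreasing, and

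$$
|(\ln p)'|\le1,\qquad |(\ln (p(1-p)))'|\le1.\tag{4}
$$

The feasible set of $(\mathbf P_t)$ is parametrized by $v=y-x\in\mathbb R^m$. With $p_i=p(v_i/t)$,

$$
x_i=t\ln(1+e^{-v_i/t})=-t\ln(1-p_i),\qquad y_i=-t\ln p_i .\tag{5}
$$

Let $F_t(v)$ be the objective in these coordinates. The KKT points of $(\mathbf P_t)$ are the critical points of $F_t$, and they are characterized by

$$
\partial_{y_i}f=\nu_ip_i,\qquad\text{where }\ \nu_i=\partial_{x_i}f+\partial_{y_i}f,\qquad i=1,\dots,m.\tag{6}
$$

The $\nu_i$ are the Lagrange multipliers. A KKT point is a second-order point if and only if

$$
\nabla^2F_t=Z^T\nabla^2f\,Z+\frac1t\operatorname{diag}\big(\nu_ip_i(1-p_i)\big),\qquad Z=\begin{pmatrix}-\operatorname{diag}(p_i)\\ \operatorname{diag}(1-p_i)\end{pmatrix},\tag{7}
$$

is positive semidefinite. If this matrix is positive definite, we speak of a *nondegenerate local minimizer*.

**Lemma 2.1** *Let $f$ be piecewise strictly convex, and for $t\ge0$ put*

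$$
R_t=\{z\ge0\mid \min\{x_i,y_i\}\le t\ \text{ and }\ |z_j\partial_jf(z)|\le t\|\nabla f(z)\|\ \text{ for all }i,j\}.
$$

(i) *$R_0$ is the set of weakly stationary points, and it is finite.*

(ii) *Every KKT point of $(\mathbf P_t)$ belongs to $R_t$.*

(iii) *For every $r>0$ there is $t_1>0$ such that, for $t\le t_1$, all points of $R_t$ are at distance less than $r$ from $R_0$.*

*Proof* (i) The first statement is the definition. A weakly stationary point is a critical point of $f$ on the coordinate subspace given by its support, and $f$ is strictly convex there. So each support occurs at most once.

(ii) By (5), $z>0$ and $\min\{x_i,y_i\}\le t\ln2$. By (5) and (6), $|y_i\partial_{y_i}f|=|\nu_i|y_ie^{-y_i/t}\le(2t/e)\|\nabla f\|$. The same holds for $x_i$.

(iii) Let $z^k\in R_{t^k}$ with $t^k\to0$. If $\|z^k\|\to\infty$ along a subsequence, then an accumulation point $\xi$ of $z^k/\|z^k\|$ along it lies in a complementary subspace and satisfies $\xi^T\nabla^2f\,\xi=0$. This is impossible. Hence $\{z^k\}$ is bounded, and its accumulation points belong to $R_0$. □

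The tower comes from the following recursion.

**Lemma 2.2** *Let $n\ge1$, $\kappa>0$ and $\beta\ge0$, and let $u_0,\dots,u_n$ be real numbers with $u_0\ge0$. Put $\ell_i=\kappa p(u_i)$ and $\delta_i=u_i-u_{i-1}$, and suppose that*

$$
\delta_i=\ell_i+\dots+\ell_n-\beta,\qquad i=1,\dots,n.\tag{8}
$$

(i) *We have $2\ell_0\le\exp_n(2\ell_n+1)$.*

(ii) *If $\delta_n\ge2$, then $\ell_0\ge\exp_n(\delta_n)$.*

*Proof* (i) Let $s_i=\ell_i+\dots+\ell_n$ for $0\le i\le n$. Since $\delta_i\le s_i$, (4) and the monotonicity of $p$ give $\ell_{i-1}\le\ell_ie^{s_i}\le s_ie^{s_i}$. Therefore

$$
2s_{i-1}+1\le(2s_i+1)+2s_ie^{s_i}\le2e^{2s_i}\le\exp(2s_i+1).
$$

Apply this for $i=n,\dots,1$.

(ii) By (8), $\delta_i\ge2$ for all $i$. Thus $0\le u_0<\dots<u_n$ and $\ell_i\ge\ell_n\ge2$. It follows that

$$
\ell_{i-1}=\ell_i\,\frac{1+e^{u_i}}{1+e^{u_{i-1}}}\ge\frac{\ell_i}{2}e^{\delta_i}\ge e^{\delta_i},\qquad i=1,\dots,n.
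$$

For $i\ge2$ this gives $\delta_{i-1}=\delta_i+\ell_{i-1}\ge e^{\delta_i}$. Hence $\ell_0\ge e^{\delta_1}\ge\exp_n(\delta_n)$. □

## 3 A tower-type lower bound for the smoothing method

Let $m\ge2$ and $K\ge20$. Put $n=m-1$ and $\mu=1/(10mK)$, so that $\mu\le1/400$. Define the linear forms

$$
v_0=\mu x_m,\qquad v_i=y_i-x_i,\qquad d_i=v_i-v_{i-1}\quad(i=1,\dots,m)
$$

and the convex quadratic function

$$
f(x,y)=K\sum_{i=1}^{m-1}x_i-x_m+\frac12\sum_{i=1}^md_i^2 .\tag{9}
$$

This function is piecewise strictly convex. Indeed, if $d=0$, then all $v_i$ equal $\mu x_m$, and in particular $y_m=(1+\mu)x_m$. On a complementary subspace this forces $x_m=y_m=0$, and then $z=0$.

The origin is weakly stationary but not B-stationary, since $\partial_{x_m}f(0)=-1$. Near the origin, the smoothing pushes $v_1,\dots,v_n$ to positive values, and the term $d_m^2$ holds $v_m$ close to $v_n$. This hides the descent direction. The small term $v_0$ serves only to produce ULSC at the solution.

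Put $\theta=1+\mu d_1$. The partial derivatives of $f$ are

$$
\partial_{y_i}f=d_i-d_{i+1},\quad \partial_{x_i}f=K-\partial_{y_i}f\quad(i\le n),\qquad \partial_{y_m}f=d_m,\quad\partial_{x_m}f=-\theta-d_m.\tag{10}
$$

Hence $\nu=(K,\dots,K,-\theta)$, and the KKT conditions (6) read

$$
d_i=d_{i+1}+Kp_i\quad(i=1,\dots,n),\qquad d_m=-\theta p_m.\tag{11}
$$

Suppose that (11) holds with any $p_1,\dots,p_m\in[0,1]$. Then the sequence $v_0,\dots,v_m$ is concave. Summing (11) gives $\theta(1+\mu p_m)=1+\mu K(p_1+\dots+p_n)$, and so

$$
0.99<\theta<1.1,\qquad \|d\|\le Km.\tag{12}
$$

Let $a=1/(1+\mu^2/n)$. Define $z^*$ by $x^*_m=a$ and $y_i^*=(1-i/n)\mu a$ for $i\le n$, all other components being zero.

**Lemma 3.1** *Let $z$ be feasible for (1). Suppose that (11) holds with numbers $p_i\in[0,1]$ such that $p_i=0$ if $y_i>0$ and $p_i=1$ if $x_i>0$. Then $z=0$ or $z=z^*$.*

*Proof* We first show that $v_n=0$. If $v_n<0$, then $p_n=1$, so $d_1\ge\dots\ge d_n\ge K-\theta>0$. This gives $v_n>v_0\ge0$, a contradiction.

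If $v_n>0$, concavity gives $v_i>0$, and hence $p_i=0$, for $1\le i\le n$. All $d_i$ then equal $d_m\le0$. Thus $v_0\ge v_n>0$, so $x_m>0$ and $v_m=-x_m$. Linear interpolation yields $v_n=(v_0+nv_m)/m=(\mu-n)x_m/m<0$, again a contradiction.

Hence $v_n=0$, and $v_m=d_m\le0$. The sequence $v_0,\dots,v_n$ is concave and nonnegative. Either it vanishes, or its interior terms are all positive and the corresponding $p_i$ vanish. In both cases it is linear, so $v_i=(1-i/n)\mu x_m$ for $i\le n$. If $x_m=0$, then $z=0$. If $x_m>0$, then $p_m=1$ and $x_m=-d_m=\theta=1-\mu^2x_m/n$, which gives $z=z^*$. □

We now state the main result.

**Theorem 3.1** *Let $m\ge2$ and $K\ge20$, let $f$ be given by (9), and put*

$$
\underline t=\frac1{\exp_{m-1}(2K)},\qquad \bar t=\frac K{\exp_{m-1}(K/4)} .
$$

(i) *The point $z^*$ is the global minimizer and the only B-stationary point of (1). It satisfies $x_m^*>0.99$ and $f(z^*)<-0.49$. LICQ and ULSC hold at $z^*$, and the biactive multipliers exceed $0.99$.*

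(ii) *For $t<\underline t$, every KKT point of $(\mathbf P_t)$ satisfies $x_m>y_m$. Every sequence of KKT points with $t\to0$ converges to $z^*$, and its multipliers converge.*

(iii) *For $t\ge3$, problem $(\mathbf P_t)$ has exactly one KKT point $z_t$. These points extend uniquely to a continuous path of KKT points $z_t$, $t\in[\bar t,\infty)$, and each $z_t$ is a nondegenerate local minimizer.*

(iv) *For $\bar t\le t\le1/2$, the point $z_t$ satisfies $y_m>x_m$ and*

$$
x_m\le t^2,\qquad f(z_t)\ge-t^2,\qquad \|z_t\|\le t\big(m\ln(1/t)+Km^2+1\big).
$$

*In particular, $\|z_t-z^*\|>1/2$ on this interval, and $0<t^*(1/2)\le\bar t$.*

*Proof* (i) Every B-stationary point satisfies the hypotheses of Lemma 3.1. For an index that is not biactive, this follows from (10) and weak stationarity. For a biactive index, the signs of the multipliers give $0\le d_i-d_{i+1}\le K$ if $i\le n$, and $0\le d_m\le-\theta$ if $i=m$. So a suitable $p_i\in[0,1]$ exists.

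A global minimizer exists, and the origin is not B-stationary. Hence $z^*$ is the global minimizer and the only B-stationary point. Direct calculation gives $f(z^*)=-a/2$. The only biactive index is $n$, with multipliers $a(1-\mu/n)\in(0.99,1)$ and $K-a(1-\mu/n)$.

For the remaining parts, consider a KKT point of $(\mathbf P_t)$ and put

$$
u_i=v_i/t,\qquad\kappa=K/t,\qquad\beta=u_n-u_m=\theta p_m/t>0.
$$

By (11), Lemma 2.2 applies to $u_0,\dots,u_n$. Moreover,

$$
\ell_n=\frac{K\beta}{\theta}\,\frac{p(u_m+\beta)}{p(u_m)} .\tag{13}
$$

(ii) Suppose that $u_m\ge0$. Then $p(u_m+\beta)/p(u_m)\le2e^{-\beta}$, so (12) and (13) give $\ell_n\le2K/(0.99e)<3K/4$. Also $u_0=\mu x_m/t\le\ln2$, so $p(u_0)\ge1/3$. By Lemma 2.2(i),

$$
\frac1t\le\frac{2K}{3t}\le2\ell_0\le\exp_n(3K/2+1)\le\exp_n(2K).
$$

Thus $t<\underline t$ implies $u_m<0$, that is, $x_m>y_m$ and $p_m>1/2$.

A sequence of KKT points with $t\to0$ is bounded by Lemma 2.1. Along any subsequence on which $z$ and $p_1,\dots,p_m$ converge, the limit satisfies the hypotheses of Lemma 3.1 with $p_m\ge1/2$. Then $d_m\neq0$ at the limit, so the limit is $z^*$. The multipliers $(K,\dots,K,-\theta)$ depend continuously on $z$ and therefore converge.

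(iii) We first show that a KKT point with $\beta\le1/2$ is a nondegenerate local minimizer. Let $c_i=p_i(1-p_i)/t$. For $\xi\in\mathbb R^m$ and $\xi_0=-\mu p_m\xi_m$, formula (7) gives

$$
\xi^T\nabla^2F_t\,\xi=\sum_{i=1}^m(\xi_i-\xi_{i-1})^2+K\sum_{i=1}^nc_i\xi_i^2-\theta c_m\xi_m^2 .
$$

We have $2\theta c_m<2\beta\le1$. By (4), we also have $2\theta c_m\le2.2\,e^{1/2}c_n<4c_n$. Using $\xi_m^2\le2\xi_n^2+2(\xi_m-\xi_n)^2$, we obtain

$$
\xi^T\nabla^2F_t\,\xi\ge(1-2\theta c_m)(\xi_m-\xi_n)^2+(K-4)\sum_{i=1}^nc_i\xi_i^2>0\qquad(\xi\ne0).\tag{14}
$$

Next we show that

$$
\beta\ne1/2\quad\text{at every KKT point with }t\ge\bar t.\tag{15}
$$

If $\beta=1/2$, then (4), (12) and (13) give $\ell_n\ge Ke^{-1/2}/2.2>0.275K$. Since $K\ge20$, we get $\delta_n=\ell_n-1/2\ge K/4\ge2$. Lemma 2.2(ii) now yields $K/(2t)\ge\ell_0\ge\exp_n(K/4)$, so $t<\bar t$.

At every feasible point of $(\mathbf P_t)$ we have $|v_i|\le\mu x_m+m\|d\|$ and $x_m\le|v_m|+t$. Hence

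$$
\|v\|\le t+2m\|d\|.\tag{16}
$$

Since $F_t\ge\frac12\|d\|^2-|v_m|-t$, the function $F_t$ is coercive. For $t\ge3$, every KKT point has $\beta<1.1/3<1/2$, so every critical point of $F_t$ is a strict local minimizer. A coercive $C^1$ function on $\mathbb R^m$ with two strict local minimizers has a critical point that is not a local minimizer (Struwe 2008, Theorem II.1.1). Therefore $F_t$ has exactly one critical point for $t\ge3$.

By (14) and the implicit function theorem, these points form a smooth path. Extend it to a maximal interval $(t_0,\infty)$ on which $\beta<1/2$, and suppose that $t_0\ge\bar t$. By (12) and (16), the path has an accumulation point as $t\downarrow t_0$. This is a KKT point of $(\mathbf P_{t_0})$ with $\beta\le1/2$, and hence with $\beta<1/2$ by (15). By (14), the implicit function theorem continues the path beyond $t_0$, a contradiction. Thus $t_0<\bar t$. The extension is unique because all its points are nondegenerate.

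(iv) For $\bar t\le t\le1/2$ we have $p_m=\beta t/\theta\le0.51t<1/2$, so $v_m>0$. By (5), $x_m\le tp_m/(1-p_m)\le t^2$. Then (9) gives $f(z_t)\ge-t^2$.

By concavity, $v_i\ge\min\{v_1,v_m\}$ for $1\le i\le m$. Since $v_1\ge d_1$, we get $p_i\le\max\{e^{-d_1/t},t\}$. Summing (11) gives $d_1\le Km\max\{e^{-d_1/t},t\}$, and therefore $d_1\le t\max\{\ln(1/t),Km\}$. The bound on $\|z_t\|$ follows from $0\le v_i\le\mu t^2+id_1$ and $x_i\le t\ln2$.

Finally, $\bar t\le Ke^{-K/4}<1/2$ and $x_m^*-x_m>0.99-1/4$. Hence $t^*(1/2)\le\bar t$, while $t^*(1/2)>0$ by (ii). □

*Example 3.1* Let $K=20$. For $m=3$ we have $\bar t=20/\exp(e^5)<10^{-63}$. For $m=4$, a problem in eight variables, we have $\ln(1/\bar t)>2\cdot10^{64}$. If the method starts at $t=3$, halves $t$ at each step and follows the path, then it performs more than $10^{64}$ steps before $t<\bar t$. During this time the iterates appear to converge to the origin, although they finally converge to $z^*$.

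## 4 Sharpness of the height

By a *rational family* we mean quadratic functions $f_K$ on $\mathbb R^{2m}$ whose coefficients are rational functions of $K$ and which are piecewise strictly convex for all large $K$. We write $t_K^*(\varepsilon)$ for the threshold (3). For fixed $m$, the functions (9) form a rational family, and it satisfies the hypothesis of the next theorem.

**Theorem 4.1** *Let $f_K$ be a rational family with $m\ge1$. Suppose that, for each large $K$, all accumulation points of second-order points of $(\mathbf P_t)$ as $t\to0$ are B-stationary. Then for every $\varepsilon>0$ there is a constant $C$, depending on the family and on $\varepsilon$, such that*

$$
t_K^*(\varepsilon)\ge1/\exp_{m-1}(K^C)\qquad\text{for all large }K.
$$

We need some facts from o-minimal geometry; see van den Dries et al. (1994) and van den Dries and Miller (1996). *Subanalytic* will mean globally subanalytic, that is, definable in $\mathbb R_{\rm an}$. *Definable* will mean definable in $\mathbb R_{\rm an,exp}$. Both structures are o-minimal and admit $C^1$ cell decomposition. The germs at $K=+\infty$ of definable functions form an ordered field $\mathcal H$ that is closed under differentiation. Every germ in $\mathcal H$ has a limit in $[-\infty,+\infty]$. By l'Hôpital's rule, it follows that $\lim a/b=\lim a'/b'$ whenever $a,b\in\mathcal H$ tend to $+\infty$.

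For a definable curve $q(K)$, let $\mathcal F(q)\subset\mathcal H$ be the field of germs $\phi(q(K))$ with $\phi$ subanalytic. The logarithms of its positive elements, taken modulo bounded germs, form a vector space $V(q)$ over $\mathbb Q$. This is the value group of $\mathcal F(q)$. The valuation inequality (Wilkie 1996; van den Dries 1997, Section 5), applied to $\mathbb R_{\rm an}$, says the following.

**Proposition 4.1** *If $q(K)$ lies in a subanalytic set of dimension $r$ for all large $K$, then $\dim_{\mathbb Q}V(q)\le r$.*

**Lemma 4.1** *Let $S$ be a subanalytic set, and let $u_i,\rho_i$ $(i=1,\dots,s)$ be some of the coordinate functions, with $\rho_i>0$ on $S$. Put*

$$
\Sigma=\{q\in S\mid\rho_i=e^{-u_i},\ i=1,\dots,s\}.
$$

*Suppose that, for all large $K$, the set $\Sigma\cap\{q_1=K\}$ has a lexicographically smallest point $q(K)$. Then $\dim_{\mathbb Q}V(q)\le s+1$, and $\mathcal F(q)$ is closed under differentiation.*

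*Proof* The curve $q$ is definable. So, for any finite subanalytic partition, its tail lies in a single part. Let $r$ be the least dimension of a subanalytic set containing the tail, and choose a subanalytic $C^1$ cell $M\subset S$ of dimension $r$ that contains it. If $M$ is partitioned into subanalytic $C^1$ cells, the cell containing the tail again has dimension $r$ and is therefore open in $M$. We may replace $M$ by that cell.

The map $\Psi=(q_1,u_1+\ln\rho_1,\dots,u_s+\ln\rho_s)$ has a differential with rational coefficients. Hence the spaces $E=\ker d(\Psi|_M)$ form a subanalytic family. After shrinking $M$, we may assume that $\dim E$ is constant, and that each $dq_j$ vanishes on $E$ either at all points of $M$ or at none.

Suppose that $E\ne0$, and let $j$ be the first index for which $dq_j$ does not vanish on $E$. By the constant rank theorem, the level set of $\Psi|_M$ through $q(K)$ is a manifold with tangent spaces $E$. It is contained in $\Sigma\cap\{q_1=K\}$. It contains a curve starting at $q(K)$ on which $q_1,\dots,q_{j-1}$ are constant and $q_j$ decreases. This contradicts the choice of $q(K)$.

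Thus $E=0$ and $r\le s+1$, and Proposition 4.1 gives the first assertion. Moreover, $q'(K)$ is the unique tangent vector of $M$ at $q(K)$ that $d\Psi$ maps to $(1,0,\dots,0)$. It is therefore a subanalytic function of $q(K)$. Any subanalytic $\phi$ is $C^1$ on $M$ after a further shrinking, so the chain rule gives the second assertion. □

The next lemma is a form of an observation of Rosenlicht (1983): a Hardy field cannot skip a level of the logarithmic scale.

**Lemma 4.2** *Let $\mathcal F\subset\mathcal H$ be a subfield closed under differentiation. Let $\tau,b\in\mathcal F$ tend to $+\infty$, and put $L_j=\ln_j\tau$. If $\ln b=o(L_m)$, then $\mathcal F$ contains positive elements $\gamma_1,\dots,\gamma_m$ with $\ln\gamma_j\sim L_j$.*

*Proof* The derivation $D=(1/\tau')\,d/dK$ maps $\mathcal F$ into itself, and $DL_j=1/(L_0\cdots L_{j-1})$. Define $\gamma_1\in\mathcal F$ and $w\in\mathcal H$ by

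$$
\gamma_1=b/Db=wL_0\cdots L_{m-1}.
$$

Then $1/w=D\ln b/DL_m$ is positive and tends to zero. If $w>L_{m-1}^\eta$ for some $\eta>0$, then $D\ln b<D(-L_{m-1}^{-\eta}/\eta)$, and $b$ would be bounded. Hence $\ln w=o(L_m)$.

Put $\gamma_{j+1}=\gamma_1D\gamma_j/\gamma_j\in\mathcal F$. Suppose that $\gamma_j\sim wL_{j-1}\cdots L_{m-1}$ for some $j\le m$, as is true for $j=1$. Then $\ln\gamma_j\sim L_j$. Consequently $D\gamma_j/\gamma_j\sim DL_j$, and $\gamma_{j+1}\sim wL_j\cdots L_{m-1}$. The lemma follows by induction. □

These two lemmas alone would give a tower of height $m$. To save the last exponential, we use the quadratic structure and the fact that a local minimizer can disappear only where the Hessian is singular.

*Proof of Theorem 4.1* **Step 1: the last second-order point.** Let $r(K)$ be the smaller of $\varepsilon$ and one third of the least distance between two weakly stationary points, with $r=\varepsilon$ if there is only one such point. Let $W_K$ be the union of the closed balls of radius $r(K)$ around those weakly stationary points that are not B-stationary. The sets $R_t$ are semialgebraic jointly in $(K,t,z)$. So the number $t_1(K)$ in Lemma 2.1(iii) can be chosen semialgebraic in $K$, and it is then bounded below by a power of $K$.

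Let $T(K)$ be the infimum of $t_1(K)$ and of all $t>0$ for which $(\mathbf P_t)$ has a second-order point in $W_K$. The function $T$ is definable. The compact set $W_K$ contains no B-stationary point, so $T(K)>0$ by hypothesis. Lemma 2.1 gives $t_K^*(\varepsilon)\ge T(K)$.

Put $\tau=1/T$ and $L_j=\ln_j\tau$, and assume that the theorem fails. Since $\mathcal H$ is ordered, for every $C$ we have $\tau>\exp_{m-1}(K^C)$ for all large $K$. Equivalently,

$$
\ln K=o(L_m).\tag{17}
$$

In particular $T<t_1$. By compactness, the second-order points of $(\mathbf P_T)$ in $W_K$ form a nonempty compact set. By Lemma 2.1, this set lies in the interior of $W_K$. Let $z(K)$ be its lexicographically smallest point. Then

$$
\det\nabla^2F_T=0\quad\text{at }z(K),\tag{18}
$$

for otherwise the implicit function theorem would give second-order points in $W_K$ for some $t<T$.

**Step 2: the scales at this point.** Let $S$ be the set of tuples $(K,t,z,u,\rho)$, with $K$ large, $t>0$ and $z\in W_K$, such that

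$$
tu_i=|y_i-x_i|,\qquad 0<\rho_i\le1,\qquad\min\{x_i,y_i\}=t\ln(1+\rho_i),
$$

condition (6) holds, and the matrix (7) is positive semidefinite. In the last two conditions, $p_i$ stands for $\rho_i/(1+\rho_i)$ if $y_i\ge x_i$, and for $1/(1+\rho_i)$ otherwise. The set $S$ is subanalytic. Adding the $m$ equations $\rho_i=e^{-u_i}$ gives exactly the second-order points in $W_K$.

Lemma 4.1 applies to $q(K)=(K,T,z,u,\rho)$ and gives $\dim V(q)\le m+1$. By (17) and Lemma 4.2 with $b=K$, the space $V(q)$ contains elements $\lambda_j\sim L_j$, $j=1,\dots,m$. The germs $\lambda_1,\dots,\lambda_m,\ln K$ are unbounded and have different orders of growth, so they form a basis of $V(q)$. Since $u_i=-\ln\rho_i$, there are a rational $m\times m$ matrix $N$ and a rational vector $\omega$ such that

$$
u=N\lambda+\omega\ln K+O(1).\tag{19}
$$

We claim that $N$ is nonsingular. Otherwise $k^TN=0$ for some integer vector $k\ne0$, and $k^Tu=k^T\omega\ln K+O(1)$. The germ $k^Tu$ belongs to $\mathcal F(q)$. If $k^T\omega\ne0$, then $\ln|k^Tu|\sim\ln\ln K$ is an element of $V(q)$ independent of the basis, which is impossible. Hence $|k^Tu|\le R$ for a constant $R$.

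Now add to the definition of $S$ the subanalytic conditions

$$
|k^Tu|\le R,\qquad \rho_1^{k_1}\cdots\rho_m^{k_m}=e^{-k^Tu}.
$$

The point $q(K)$ is still lexicographically smallest, and one of the $m$ exponential equations has become redundant. Lemma 4.1 then gives $\dim V(q)\le m$, a contradiction. This proves the claim.

Let $\sigma^T$ be the last row of $N^{-1}$. By (17) and (19),

$$
\sigma^Tu=\lambda_m+O(\ln K)\to+\infty.\tag{20}
$$

**Step 3: the Hessian is nonsingular.** Call a germ *moderate* if it is $O(K^C)$ for some $C$, and *negligible* if it is $O(K^{-C})$ for all $C$. The reciprocal of a germ in $\mathcal H$ that is not moderate is negligible. No row of $N$ vanishes and $u_i\ge0$, so (17) and (19) give $u_i/\ln K\to+\infty$. Hence every $\rho_i$ is negligible.

After interchanging the names of $x_i$ and $y_i$ where necessary, we may assume that $y_i\ge x_i$ at $z(K)$ for all large $K$. Then $p_i$ and $\tau x_i$ are at most $\rho_i$, so they are negligible. Write $\nabla_yf_K=c+Ay+Bx$. The entries of $c$, $A$ and $B$ are rational functions of $K$, and $A$ is positive definite. Put $g=\tau\nabla_yf_K(z(K))$. By (6) and (7), up to negligible terms,

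$$
g=\tau c+Au,\qquad \nabla^2F_T=A+\operatorname{diag}\big(g_i(1-p_i)\big).\tag{21}
$$

Let $\mathcal J$ be the set of indices $i$ for which $g_i$ is moderate. By (19) and (21),

$$
g_i=c_i\tau+\sum_{j=1}^m(AN)_{ij}\lambda_j+\text{a moderate germ}.
$$

By (17), each of $\tau,\lambda_1,\dots,\lambda_{m-1}$ exceeds its successor in the list $\tau,\lambda_1,\dots,\lambda_m$ by a factor larger than every power of $K$. So for $i\in\mathcal J$ we must have $c_i=0$ and $(AN)_{ij}=0$ for all $j<m$. This means that the $i$th row of $A$ is $\alpha_i\sigma^T$ for a rational function $\alpha_i$. Since $A$ is nonsingular, $\alpha_i\ne0$ and $|\mathcal J|\le1$.

For each $i\notin\mathcal J$, divide the $i$th row of $\nabla^2F_T$ by $g_i(1-p_i)$. Up to negligible terms, it becomes the $i$th unit row. If $\mathcal J=\emptyset$, the resulting determinant tends to 1. If $\mathcal J=\{j\}$, it equals, up to a negligible term,

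$$
A_{jj}+g_j=\alpha_j(\sigma_j+\sigma^Tu)+\text{a negligible germ}.
$$

By (20), this is not negligible. In both cases $\nabla^2F_T$ is nonsingular for large $K$, which contradicts (18). □

## 5 Further remarks

Yin and Zhang assume ULSC only at the limit. In (9), ULSC fails at the origin, but the origin is not the limit of any sequence of KKT points. Requiring ULSC at all weakly stationary points removes the tower.

**Proposition 5.1** *Let $f_K$ be a rational family such that, for all large $K$, ULSC holds at every weakly stationary point. Then for every $\varepsilon>0$ there is $C$ such that $t_K^*(\varepsilon)\ge K^{-C}$ for all large $K$.*

*Proof* Enlarge the set of second-order points as follows. Admit every $z\in R_t$ for which there are $p_1,\dots,p_m\in[0,1]$ such that (6) holds and the matrix (7) is positive semidefinite. The argument of Yin and Zhang (2006) still applies to this set. For fixed $K$, a sequence of such points with $t\to0$ is bounded, and its accumulation points are weakly stationary, by Lemma 2.1. Pass to a subsequence on which $z$ and the $p_i$ converge. At a biactive index, the limits of $\nu_ip_i$ and $\nu_i(1-p_i)$ are nonzero by ULSC. The $i$th diagonal entry of (7) then forces both limits to be positive. Hence the limit point is B-stationary.

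The threshold defined with the enlarged set is therefore positive. Its minimum with 1 is a positive semialgebraic function of $K$, and so it is bounded below by a power of $K$. □

The tower also depends on the transcendental nature of the aggregation function. For a semialgebraic smoothing, such as that of Fukushima and Pang (1999), the threshold of a rational family is semialgebraic in $K$. For large $K$ it is therefore either zero or at least $K^{-C}$, so a trap is either permanent or disappears at a polynomially small parameter.

Theorem 3.1 concerns methods that follow the smoothing path, and guarantees that are meant to hold for all second-order points. It does not restrict a method that leaves the path, for example by testing the signs of the MPCC multipliers. Since (1) is a special case, the lower bound also applies to general MPCC and to programs with vertical complementarity constraints. Theorem 4.1 is proved only for the form (1), and its proof gives no value for $C$. We leave open the exact height in the presence of further linear constraints or vertical constraints, and the existence of a computable bound in terms of the input length.
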